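\documentclass[a4paper,10pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{a4wide}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\def\Zset{\mathbb{Z}} \def\Nset{\mathbb{N}} \def\Rset{\mathbb{R}} \def\Tset{\mathbb{T}}
\def\epsilon{\varepsilon} \def\phi{\varphi}
\def\ii{\mathrm{i}} \def\Prob{\mathbb{P}}
\def\re{\operatorname{Re}} \def\im{\operatorname{Im}}

\begin{document}

\title{Aggregation of generic autoregressive fields:\\ a universal long memory exponent in dimension $d\geq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We aggregate independent autoregressive fields on $\Zset^d$, $d\geq2$, whose neighborhood is any finite set generating the lattice. The vector of coefficients has a bounded density on a bounded part of the stationarity region. In contrast with time series, the aggregated field always has a finite variance. If the density has boundary values at the nondegenerate unit root models, and these are not almost all zero, the field has long memory, with an exponent which depends neither on the density nor on the neighborhood. Its spectral density is $|\lambda|^{-1}\ln(1/|\lambda|)(b(\lambda/|\lambda|)+o(1))$ in almost every direction, and uniformly if the neighborhood contains the nearest neighbors. Normalized sums over a window of diameter $n$ converge to a Gaussian limit, given by a white noise on lines, as soon as the number of aggregated fields is much larger than $n$. For nonnegative coefficients with a continuous density, nearest neighbors included, we also obtain the asymptotics of the covariance, at the rate $|x|^{1-d}\ln|x|$.
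\end{abstract}

\section{Introduction}

Since \cite{robinson78} and \cite{granger80}, long memory has often been explained as the result of summing many short memory autoregressions with random coefficients. This explanation has a weak point. When the density of an AR(1) coefficient behaves as $(1-a)^\alpha$ near $1$, with $0<\alpha<1$, the aggregated spectral density behaves as $|\lambda|^{\alpha-1}$. A fractional power law is thus obtained by assuming one. A smooth density does not work: if it is positive at $1$ the variance is infinite, and otherwise the singularity is at most logarithmic.

The scheme was carried over to random fields by \cite{lav06} and \cite{azomahou}. For the model of \cite{whittle54} on $\Zset^2$, where the four nearest neighbors share one coefficient $\theta$, \cite{lav11} proves that a density of order $(\frac14-\theta)^\alpha$, $0<\alpha<1$, yields isotropic long memory, with a spectral density of order $|\lambda|^{2\alpha-2}$. Here and below, isotropic means that the exponent is the same in all directions. Again the exponent is inherited from the mixing law, and $\alpha=0$ gives an infinite variance. \cite{ps16} obtain the scaling limits of this model and of a model with three neighbors, for Gaussian and stable domains of attraction. The second model is the closest to ours. It has a fixed nonzero drift, it exists for $\alpha=0$, and its memory is anisotropic. In these two articles only one scalar is random. The model with four random nonnegative coefficients is formulated in the review of \cite{lpps14}, who quote the sufficient existence condition $E(1-\sum a_k)^{-1}<\infty$ from a manuscript of Lavancier et al., which we have not seen. This condition fails for the uniform law.

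Spatial power laws, on the other hand, go back to the crop data of \cite{smith38}, and \cite{whittle56,whittle62} looked for a mechanism that would produce a covariance of order $1/|x|$ in the plane. One would therefore like to know whether aggregation can create a power law, and select its exponent, when the mixing law contains none.

We show that it does so in every dimension $d\geq2$, provided that all the coefficients are allowed to vary. For instance, draw the four nearest neighbor coefficients on $\Zset^2$ uniformly among the nonnegative ones with sum less than $1$, and let the noise have variance $\sigma^2$. The aggregated field $Z$ exists, and its spectral density and covariance satisfy
\begin{equation}\label{example}
f(\lambda)\sim\frac{3\sigma^2}{2\pi}\,\frac{\ln(1/|\lambda|)}{|\lambda_1|+|\lambda_2|}\quad(\lambda\to0),\qquad
E Z_0Z_x\sim 3\sigma^2\,\frac{\ln|x|}{|x_1|+|x_2|}\quad(|x|\to\infty).
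\end{equation}
The spectral exponent $-1$ and the logarithm are universal. They appear for every neighborhood generating the lattice, with coefficients of any sign, and for every bounded density with bounded support which has nontrivial boundary values at the unit root, in the sense of (A2) and (A3) below. Only the angular function depends on the model.

The main obstacle is that the stationarity region has no usable description for a general neighborhood. We replace it by an inequality: a complex function of two real variables which has no zero must have a small Jacobian wherever it is small. This has no counterpart in one variable. The idea that additional random parameters can soften a spectral singularity appears, for AR(2) series, in \cite{df08}.

Section \ref{aggreg} describes the aggregation scheme and the assumptions. Section \ref{iso} states two lemmas and the results on the spectral density (Theorem \ref{th1}), on sums over large windows with finitely or infinitely many aggregated fields (Theorem \ref{th2}), and on the covariance when the coefficients are nonnegative (Theorem \ref{th3}). The longer proofs are in the appendix.

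\section{Aggregating autoregressive fields with a random vector of coefficients}\label{aggreg}

Throughout, $d\geq2$ and $S$ is a finite subset of $\Zset^d\setminus\{0\}$ which generates the group $\Zset^d$. We write $S_0=\{\pm e_1,\dots,\pm e_d\}$ for the nearest neighbors, and we identify the torus $\Tset^d$ with $[-\pi,\pi]^d$. For $a\in\Rset^S$, consider the equation
\begin{equation}\label{ar}
X_x-\sum_{k\in S}a_kX_{x+k}=\epsilon_x,\qquad x\in\Zset^d,
\end{equation}
where the $\epsilon_x$ are i.i.d., centered, with variance $\sigma^2\in(0,\infty)$. Put
$$Q_a(\lambda)=\sum_{k\in S}a_ke^{\ii k\cdot\lambda},\qquad P_a=1-Q_a,\qquad \Omega=\{a:\ P_a\text{ has no zero on }\Tset^d\}.$$
We call $\Omega$ the stationarity region. For $a\in\Omega$, the Fourier coefficients $c_y(a)$ of $1/P_a$ are summable and $X_x=\sum_yc_y(a)\epsilon_{x+y}$ is a stationary solution of \eqref{ar}.

Now let $a$ be random and independent of the noise. Our basic assumption is the following.
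\begin{itemize}
\item[(A1)] The vector $a$ has a bounded density $\phi$ on $\Rset^S$, which vanishes outside $\Omega\cap\{|a|\leq R\}$ for some $R$.
\end{itemize}
From independent copies $(a^{(i)},\epsilon^{(i)})$ we get independent fields $X^{(i)}$, and we set
\begin{equation}\label{f}
Z^{(N)}_x=\frac1{\sqrt N}\sum_{i=1}^NX^{(i)}_x,\qquad f(\lambda)=\frac{\sigma^2}{(2\pi)^d}\,E|P_a(\lambda)|^{-2}.
\end{equation}
If $f$ is integrable, it is the spectral density of each $Z^{(N)}$. The finite-dimensional laws of $Z^{(N)}$ then converge to those of the centered Gaussian field $Z=Z^{(\infty)}$ with spectral density $f$, which is the aggregated field.

Low frequencies are governed by the expansion $P_a(\lambda)=\delta(a)-\ii\mu(a)\cdot\lambda+\frac12q_a(\lambda)+O(|\lambda|^3)$, where
$$\delta(a)=1-\sum_ka_k,\qquad \mu(a)=\sum_ka_kk,\qquad q_a(\lambda)=\sum_ka_k(k\cdot\lambda)^2 .$$
We call $\mu(a)$ the drift. The unit root models form the hyperplane $H=\{\delta=0\}$, and the nondegenerate ones form the set
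$$\Gamma=\{a\in H:\ \mu(a)\neq0,\ q_a\text{ is positive or negative definite on }\mu(a)^\perp,\ P_a\text{ vanishes only at }0\}.$$
It contains every $a\in H$ with positive coordinates and nonzero drift, and it lies on the boundary of $\Omega$ (see Section \ref{geom}). Let $m$ be the Lebesgue measure on $H$, normalized by $da=d\delta\,m(da)$. Our other assumptions are:
\begin{itemize}
\item[(A2)] At each point $a$ of $\Gamma$ with no zero coordinate, the restriction of $\phi$ to $\Omega$ has a limit $\phi_0(a)$. We set $\phi_0=0$ on the rest of $H$.
\item[(A3)] $\int_\Gamma\phi_0\,dm>0$.
\end{itemize}
Any continuous density with compact support, conditioned on $\Omega$, satisfies (A1) and (A2). So does any continuous density on the simplex $\Delta=\{a:\ a_k\geq0,\ \sum a_k\leq1\}$, after setting it to $0$ on $H$. In both cases (A3) holds if the original density is positive somewhere on $\Delta\cap H$.

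For a unit vector $u$ such that $k\cdot u$ is not constant on $S$, let $H_u=\{a\in H:\ \mu(a)\cdot u=0\}$. Let $m_u$ be the Lebesgue measure on $H_u$, normalized by $m(da)=d(\mu\cdot u)\,m_u(da)$, and put
\begin{equation}\label{b}
\beta(u)=\pi\int_{H_u}\phi_0\,dm_u,\qquad b(u)=\frac{\sigma^2}{(2\pi)^d}\,\beta(u).
\end{equation}
These are defined for almost all $u$, and for all $u$ if $S\supset S_0$. For every Borel function $G\geq0$,
\begin{equation}\label{coarea}
\int_{\Rset^d}\frac1{|\xi|}\int_{H_{\xi/|\xi|}}G(a,\xi)\,m_{\xi/|\xi|}(da)\,d\xi=\int_H\frac1{|\mu(a)|}\int_{\mu(a)^\perp}G(a,\xi)\,d\xi\,m(da).
\end{equation}
Indeed, each side is the integral of $G$ over the hypersurface $\{\mu(a)\cdot\xi=0\}$ of $H\times\Rset^d$, against the surface measure divided by the norm of the gradient of $\mu(a)\cdot\xi$. The parts $\{\xi=0\}$ and $\{\mu(a)=0\}$ have codimension at least $2$ and carry no mass.

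\section{Isotropic long memory as a generic effect of aggregation}\label{iso}

Let $\rho=\rho(\lambda)$ be the distance from $\lambda$ to $\pi\Zset^d$. For $\eta\geq0$, define
$$F_\eta(\lambda)=E\big[\,|P_a(\lambda)|^{-2}\,\mathbf 1_{\{|P_a(\lambda)|>\eta\}}\big],$$
so that $f=\sigma^2(2\pi)^{-d}F_0$. The truncation will serve to handle finite $N$. The letters $c,C$ denote positive constants which may change from line to line.

\begin{lem}\label{lem1}
Assume (A1).
\begin{itemize}
\item[(i)] There is $\kappa>0$ such that, for all $\eta>0$ and $\lambda\notin\pi\Zset^d$,
\begin{equation}\label{bounds}
F_\eta(\lambda)\leq \frac C\rho\ln\Big(1+\frac\rho\eta\Big),\qquad \|F_0-F_\eta\|_{L^{3/2}(\Tset^d)}\leq C\eta^\kappa .
\end{equation}
\item[(ii)] If $S\supset S_0$, then $F_0$ is continuous outside $\pi\Zset^d$ and $F_0\leq C\rho^{-1}\ln(2+1/\rho)$.
\item[(iii)] Assume also (A2). For almost every unit vector $u$, and for every $u$ if $S\supset S_0$,
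\begin{equation}\label{asym}
F_\eta(\lambda)=\frac1{|\lambda|}\ln\Big(\frac{|\lambda|}{\max(\eta,|\lambda|^2)}\Big)\big(\beta(u)+o(1)\big)
\end{equation}
as $\lambda\to0$, $\lambda/|\lambda|\to u$ and $\eta/|\lambda|\to0$, with $\eta\geq0$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem2}
Under (A1), $\Prob\big(\min_\lambda|P_a(\lambda)|\leq\eta\big)\leq C\eta$ for all $\eta>0$.
\end{lem}

Both lemmas are proved in the appendix. The first one gives the existence and the spectral behavior of the aggregated field.

\begin{theo}\label{th1}
Let $d\geq2$, let $S$ generate $\Zset^d$, and assume (A1). Then $f$ is integrable, so the aggregated field $Z$ exists in $L^2$. If (A2) also holds, then for almost every unit vector $u$,
\begin{equation}\label{main}
f(ru)=\frac{\ln(1/r)}{r}\,\big(b(u)+o(1)\big),\qquad r\to0,
\end{equation}
with $b$ given by \eqref{b}. Moreover, under (A1) and (A2):
\begin{itemize}
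\item if (A3) holds, $b$ is positive on a set of positive measure, and $Z$ has long memory;
\item if $S\supset S_0$, $f$ is continuous outside $\pi\Zset^d$, $b$ is continuous, and \eqref{main} holds uniformly in $u$;
\item if $S\supset S_0$ and $\phi$ is bounded away from $0$ on the part of $\Delta\setminus H$ close to $\frac1{2d}\mathbf 1_{S_0}$, then $b>0$ everywhere.
\end{itemize}
\end{theo}

\begin{proof}
By \eqref{bounds} with $\eta=1$, $F_0\in L^{3/2}$. Formula \eqref{main} is \eqref{asym} with $\eta=0$. Under (A3), \eqref{coarea} shows that $b$ is not almost everywhere zero, so $f$ is not essentially bounded and the covariances are not summable. If $S\supset S_0$, then for every $u$ the ratio $|\lambda|f(\lambda)/\ln(1/|\lambda|)$ tends to $b(u)$ whenever $\lambda\to0$ and $\lambda/|\lambda|\to u$. On the compact sphere, this implies the continuity of $b$ and uniform convergence. Finally, arbitrarily close to $\frac1{2d}\mathbf 1_{S_0}$, each $H_u$ contains a nonempty relatively open set of vectors with positive coordinates and nonzero drift. Under the last assumption, $\phi_0$ is positive there.
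\end{proof}

We turn to sums over large windows. For a compactly supported, Riemann integrable function $h:\Rset^d\to\Rset$, let $\hat h(\xi)=\int h(x)e^{\ii x\cdot\xi}dx$ and
$$T_{n,N}(h)=\sum_{x\in\Zset^d}h(x/n)\,Z_x^{(N)},\qquad N\in\Nset\cup\{\infty\}.$$

\begin{theo}\label{th2}
Let $d\geq2$, let $S$ generate $\Zset^d$, and assume (A1) and (A2). Let $n\to\infty$ and $N=N_n\leq\infty$.
\begin{itemize}
\item[(i)] If $N/n\to\infty$, then with $L_n=\ln\min(n,N/n)$,
$$\frac{T_{n,N}(h)}{\sqrt{n^{d+1}L_n}}\ \longrightarrow\ \mathcal N(0,V(h))\quad\text{in law},$$
where $V(h)$ is finite and, writing $\mu=\mu(a)$,
\begin{equation}\label{V}
V(h)=\int_{\Rset^d}|\hat h(\xi)|^2\,\frac{b(\xi/|\xi|)}{|\xi|}\,d\xi
=\frac{\sigma^2}2\int_\Gamma\frac{\phi_0(a)}{|\mu|}\int_{\mu^\perp}\Big(\int_\Rset h\Big(y+t\frac{\mu}{|\mu|}\Big)dt\Big)^2dy\,m(da).
\end{equation}
\item[(ii)] If $N/n\to0$, then $n^{-(d+1)/2}\,T_{n,N}(h)\to0$ in probability.
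\item[(iii)] Whatever $N$ is, $\operatorname{Var}T_{n,N}(h)=n^{d+1}\ln n\,(V(h)+o(1))$.
\end{itemize}
\end{theo}

By linearity, the convergence in (i) is joint over finitely many $h$. By \eqref{V}, the limit is obtained by integrating $h$ along each line of $\Rset^d$, and then integrating the result against a Gaussian white noise on the space of lines. Under (A3), $V(h)>0$ when $h$ is the indicator of a set of positive volume.

For nonnegative coefficients we can also describe the covariance pointwise.

\begin{theo}\label{th3}
Let $d\geq2$ and $S\supset S_0$. Assume that $\phi$ vanishes outside $\Delta\setminus H$ and agrees there with a continuous function $\bar\phi$ on $\Delta$. Then the image of the measure $\bar\phi\,m$ on $\Delta\cap H$ under $a\mapsto\mu(a)$ has a continuous density $g$, and as $|x|\to\infty$,
$$EZ_0Z_x=\frac{\ln|x|}{|x|^{d-1}}\left(\frac{\sigma^2}2\int_\Rset|t|^{d-2}\,g\Big(t\frac x{|x|}\Big)dt+o(1)\right).$$
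\end{theo}

\begin{rem}
In the setting of Theorem \ref{th3}, $\beta(u)=\pi\int_{u^\perp}g$. For $d=2$, $S=S_0$ and the uniform law, $\bar\phi=24$ and $m(da)=\frac14\,dA_1\,d\mu$, where $A_1=a_{e_1}+a_{-e_1}$ ranges over $[|\mu_1|,1-|\mu_2|]$. Hence $g(\mu)=6(1-|\mu_1|-|\mu_2|)_+$, which gives \eqref{example}.
\end{rem}

\begin{rem}
In its last case, Theorem \ref{th1} gives isotropic long memory at the origin in the sense of Definition 1 of \cite{lav06}, with exponent $-1$ and slowly varying function $\ln$. This behavior takes over from that of \cite{lav11} under arbitrarily small perturbations. Add to the vector $(\theta,\theta,\theta,\theta)$ of that article an independent vector with a continuous, compactly supported density which is positive at $0$, and condition on stationarity. The last case of Theorem \ref{th1} applies, so the exponent becomes $-1$ whatever $\alpha$ was, even in the short memory range $\alpha>1$.
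\end{rem}

\begin{rem}
For $d=2$, under (A1)--(A3), the mean of $Z$ over a plot of fixed shape and large area $A$ has a variance of order $A^{-1/2}\ln A$. Up to the logarithm, this is the law of \cite{smith38} with index $1/2$. If $N\sim n^s$ with $1<s<2$, Theorem \ref{th2} shows that the Gaussian limit carries only the fraction $s-1$ of the variance. Joint limits in $n$ and $N$ were studied for AR(1) series by \cite{pils14}. We do not identify the limit when $N$ is of order $n$.
\end{rem}

\begin{rem}\label{seasonal}
For $\omega\in\{0,\pi\}^d$, the change of signs $a_k\mapsto e^{\ii k\cdot\omega}a_k$ preserves $\Omega$ and shifts frequencies by $\omega$. If the transformed density satisfies (A2) and (A3), $f$ has a seasonal singularity of the type \eqref{main} at $\omega$.
\end{rem}

\appendix

\section{Proof of Lemma \ref{lem1}}

\subsection{An inequality on the stationarity region}

The Jacobian determinant of $(\re P_a,\im P_a)$ with respect to $(\lambda_i,\lambda_j)$ is
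$$J_a^{ij}(\lambda)=\im\big(\overline{\partial_iQ_a}\,\partial_jQ_a\big)=\sum_{k,l\in S}a_ka_l\,k_il_j\sin((l-k)\cdot\lambda).$$
It is a quadratic form in $a$. We claim that for every $R$ there is $C$ such that
\begin{equation}\label{key}
J_a^{ij}(\lambda)^2\leq C\,|P_a(\lambda)|,\qquad a\in\overline\Omega,\ |a|\leq R,\ \lambda\in\Tset^d.
\end{equation}
By continuity, we may take $a\in\Omega$. We use the classical Newton--Kantorovich argument. View $G(y)=P_a(\lambda+y_1e_i+y_2e_j)$ as a map from $\Rset^2$ to $\Rset^2$. Let $M=M(R,S)$ bound the norm and the Lipschitz constant of $G'$. The smallest singular value $s$ of $G'(0)$ is at least $|J_a^{ij}(\lambda)|/M$, and we may assume $s>0$. If $|G(0)|\leq s^2/(4M)$, then $y\mapsto y-G'(0)^{-1}G(y)$ is a $\frac12$-contraction of the ball $\{|y|\leq s/(2M)\}$ into itself. Its fixed point is a zero of $G$, which is impossible. So $|G(0)|>s^2/(4M)$, and \eqref{key} follows.

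\subsection{Proof of (i) and (ii)}

Let $\ell=\ell(\lambda)=(\sin k\cdot\lambda)_{k\in S}$, so that $\im Q_a(\lambda)=\ell\cdot a$. Each $e_j$ is an integer combination of elements of $S$, hence $|\ell|\geq c\rho$. For any function $G\geq0$,
\begin{equation}\label{homog}
\int_{|a|\leq R}G(a)\,da\leq\int_{|a|\leq2R}\int_1^2G(a/t)\,dt\,da .
\end{equation}
For $1\leq t\leq2$ we have $|P_{a/t}|\geq\frac12|t-Q_a|$ and $|J^{ij}_{a/t}|\geq\frac14|J^{ij}_a|$. Apply \eqref{homog} to $G=(|P_a|^2+\eta^2)^{-1}$ and extend the integral in $t$ to $\Rset$. This gives
$$F_\eta(\lambda)\leq C\int_{|a|\leq2R}\frac{da}{|\ell\cdot a|+\eta}\leq\frac C\rho\ln\Big(1+\frac\rho\eta\Big).$$

Next define, for $\lambda\notin\pi\Zset^d$, the continuous function
$$D(\lambda)=\max\big\{|J_a^{ij}(\lambda)|:\ i\neq j,\ |a|=1,\ \ell\cdot a=0\big\}.$$
Suppose $D(\lambda)>0$, let $i,j,a^*$ attain the maximum, and let $0<\kappa<\frac14$. By \eqref{key}, $|P_a|^{-2}\leq C|P_a|^{\kappa-2}|J_a^{ij}|^{-2\kappa}$ wherever $\phi\neq0$. Using \eqref{homog} and $\int_\Rset|t-Q_a|^{\kappa-2}dt=C|\ell\cdot a|^{\kappa-1}$, we obtain
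$$F_0(\lambda)-F_\eta(\lambda)\leq C\int_{|a|\leq2R,\ |\ell\cdot a|\leq2\eta}|\ell\cdot a|^{\kappa-1}\,|J_a^{ij}|^{-2\kappa}\,da .$$
On a line parallel to $a^*$, $\ell\cdot a$ is constant and $|J_a^{ij}|=D\,|s-s_1||s-s_2|$, where $s$ is the abscissa and $s_1,s_2\in\mathbb C$. Since $4\kappa<1$, the integral of $|J_a^{ij}|^{-2\kappa}$ over a segment of length $4R$ of this line is at most $CD^{-2\kappa}$. Integrating then in the direction of $\ell$, we get
\begin{equation}\label{small}
F_0(\lambda)-F_\eta(\lambda)\leq\frac C\rho\Big(\frac\eta{D(\lambda)^2}\Big)^\kappa .
\end{equation}

It remains to bound $D$ from below. Fix linearly independent $k,l\in S$. The vector with $a_k=\sin l\cdot\lambda$, $a_l=-\sin k\cdot\lambda$ and no other nonzero coordinate is orthogonal to $\ell$. It gives
\begin{equation}\label{D1}
D(\lambda)\geq\frac{|\sin(k\cdot\lambda)\,\sin(l\cdot\lambda)\,\sin((l-k)\cdot\lambda)|}{\sin^2(k\cdot\lambda)+\sin^2(l\cdot\lambda)} .
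\end{equation}
So $D^{-2\kappa}\in L^{12}$ if $\kappa$ is small. Since $d\geq2$, $1/\rho\in L^{12/7}$. H\"older's inequality and \eqref{small} complete the proof of (i).

Now let $S\supset S_0$. Choose $i$ maximizing $|\sin\lambda_i|$, take $j\neq i$, and let $(B_i,B_j)$ be the unit vector in the direction of $(\sin\lambda_j,-\sin\lambda_i)$. The vector $a$ defined by $Q_a(y)=\cos y_i+\ii(B_i\sin y_i+B_j\sin y_j)$ has norm $1$, is orthogonal to $\ell$, and satisfies $|J_a^{ij}(\lambda)|\geq|\sin\lambda_i\cos\lambda_j|/\sqrt2$. As $i$ minimizes $|\cos\lambda_i|$, we deduce
\begin{equation}\label{D2}
D(\lambda)\geq c\,\rho\,\max_{1\leq j\leq d}|\cos\lambda_j| .
\end{equation}
The function $E\min(|P_a|^{-2},\eta^{-2})$ is continuous and lies between $F_\eta$ and $F_0$. So, by \eqref{small}, $F_0$ is continuous on $\{D>0\}$.

By \eqref{D2}, this leaves only the points $\lambda$ where all $\cos\lambda_j$ vanish. There each $e^{\ii k\cdot\lambda}$ belongs to $\{\pm1,\pm\ii\}$. If it is $\pm\ii$ for all $k\in S$, then $\re P_a(\lambda)=1$. In that case $|P_a|\geq\frac12$ near $\lambda$ for all $|a|\leq R$, and $F_0$ is continuous at $\lambda$. Otherwise $\sin k\cdot\lambda=0$ for some $k\in S$. Take $e_j$ not parallel to $k$, and $Q_a(y)=e^{\ii k\cdot y}+\cos y_j$. At $\lambda$ we have $\im Q_a=0$, $\nabla\re Q_a=\pm e_j$ and $\nabla\im Q_a=\pm k$, so $D(\lambda)>0$. Thus $F_0$ is continuous outside $\pi\Zset^d$. Near $\pi\Zset^d$, the bound in (ii) follows from \eqref{bounds}, \eqref{small} and \eqref{D2} with $\eta=\rho^2$.

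\subsection{The stationarity region near a unit root}\label{geom}

Let $a^*\in H$ with $\mu(a^*)\neq0$. For every $a$, $\im P_a$ vanishes at $0$ with gradient $-\mu(a)$. By the implicit function theorem, there is a small cylinder around $0$ in which, for all $a$ close to $a^*$, the set $\{\im P_a=0\}$ is a graph $M_a$ over a fixed closed ball of $\mu(a^*)^\perp$. This graph is connected, contains $0$ and depends continuously on $a$. Its slope can be made arbitrarily small by shrinking both neighborhoods. Recall that $\re P_a=\delta(a)+\frac12q_a+O(|\lambda|^4)$.

If $q_{a^*}$ takes both signs on $\mu(a^*)^\perp$, then $\re P_a$ takes both signs on $M_a$ for $a$ close to $a^*$. Hence $a^*\notin\overline\Omega$.

If $a^*\in\Gamma$, let $\varsigma=\pm1$ be the sign of $q_{a^*}$ on $\mu(a^*)^\perp$. For $a$ close to $a^*$, $P_a$ has no zero outside the cylinder, and $\varsigma(\re P_a-\delta(a))\geq c|\lambda|^2$ on $M_a$. If $\varsigma\delta(a)>0$, $P_a$ has therefore no zero. If $\varsigma\delta(a)\leq0$, then $\varsigma\re P_a$ is nonpositive at $0$ and positive at the edge of $M_a$, so $P_a$ has a zero. Thus
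\begin{equation}\label{half}
\Omega\text{ coincides with }\{\varsigma\delta>0\}\text{ in a neighborhood of }a^*\in\Gamma .
\end{equation}

Call $a\in H$ \emph{regular} if it has no zero coordinate and either $a\in\Gamma$ or $a\notin\overline\Omega$. We claim that
\begin{equation}\label{regular}
m_u\text{-almost every point of }H_u\text{ is regular}
\end{equation}
for almost every $u$, and for every $u$ if $S\supset S_0$.

Put $\tilde P_a(\lambda)=\sum_ka_k(1-e^{\ii k\cdot\lambda})$, which equals $P_a$ when $a\in H$. By \eqref{key}, if $P_a$ has a zero where its differential has rank $2$, then $a\notin\overline\Omega$. In view of the above, $a\in H$ is therefore regular as soon as
\begin{itemize}
\item[(a)] $a$ has no zero coordinate, $\mu(a)\neq0$, and $q_a$ is nondegenerate on $\mu(a)^\perp$;
\item[(b)] the differential of $\tilde P_a$ has rank $2$ at each zero $\lambda\neq0$.
\end{itemize}
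These conditions are invariant under scaling of $a$. By \eqref{coarea}, it suffices to check them almost everywhere in $\Rset^S$ and, when $S\supset S_0$, almost everywhere in each space $E_u=\{a:\ \mu(a)\cdot u=0\}$.

Condition (a) says that the polynomial $\prod_ka_k\cdot\det\left(\begin{smallmatrix}q_a&\mu(a)\\ \mu(a)^T&0\end{smallmatrix}\right)$ does not vanish, where $q_a$ is identified with its matrix. It holds when $a$ has positive coordinates and nonzero drift. Such vectors exist in $\Rset^S$, and in $E_u$ if $S\supset S_0$. So (a) holds almost everywhere in both cases.

For (b) we use the parametric Sard theorem \citep[Chapter 2]{gp74}: if $0$ is a regular value of a smooth map $(a,\lambda)\mapsto G(a,\lambda)$, then it is a regular value of $G(a,\cdot)$ for almost all $a$.

\emph{Condition (b) in $\Rset^S$.} Let $U$ be the open set of $\lambda$ for which the numbers $e^{\ii k\cdot\lambda}$, $k\in S\cup\{0\}$, take at least three values. Three points of a circle are never aligned, so for $\lambda\in U$ the linear map $a\mapsto\tilde P_a(\lambda)$ is onto $\mathbb C$. Hence, for almost all $a$, every zero in $U$ has rank $2$. If $\lambda\notin U$ and $\lambda\neq0$, these numbers take exactly two values $1$ and $\zeta$, because $S$ generates $\Zset^d$. Then $\tilde P_a(\lambda)=(1-\zeta)\sum_{k\in S'}a_k$ for a nonempty $S'\subset S$. For almost all $a$, none of these finitely many sums vanishes.

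\emph{Condition (b) in $E_u$, when $S\supset S_0$.} Let $I_a=\im Q_a$. We first show that, for almost all $a\in E_u$, the set $K_a=\{I_a=0,\ \nabla I_a=0\}$ is countable. For each $B\in u^\perp$, the function $\sum_jB_j\sin\lambda_j$ is of the form $I_a$ with $a\in E_u$. So $a\mapsto I_a(\lambda)$ is a nonzero linear form on $E_u$, unless $\lambda$ lies on the curve $\mathcal C=\{\lambda:\ (\sin\lambda_j)_j\in\Rset u\}$. By the parametric Sard theorem, $K_a\subset\mathcal C$ for almost all $a$. Up to a finite set, $\mathcal C$ is the union of the analytic arcs
$$t\mapsto\big(\omega_j+\cos(\omega_j)\arcsin(tu_j)\big)_{j},\qquad |t|<1/\max_j|u_j|,\quad\omega\in\{0,\pi\}^d.$$
Each linear map $a\mapsto\nabla I_a(\omega)$ is nonzero on $E_u$. So, for almost all $a$, $|\nabla I_a|^2$ is a nonzero analytic function on each arc, and $K_a$ is countable.

Fix such an $a$. Let $a^\circ=\frac12\mathbf 1_{S_0}\in E_u$ and $W=\tilde P_{a^\circ}=\sum_j(1-\cos\lambda_j)$. The zeros $\lambda\neq0$ of $\tilde P_{a+ta^\circ}=\tilde P_a+tW$ are the points where $I_a=0$ and $-\re\tilde P_a/W=t$. By Sard's theorem, almost every $t$ is a regular value of $-\re\tilde P_a/W$ on the smooth hypersurface $\{I_a=0\}\setminus(K_a\cup\{0\})$, and is not a value taken on $K_a\setminus\{0\}$. For these $t$, $a+ta^\circ$ satisfies (b). Fubini's theorem concludes the proof of \eqref{regular}.

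\subsection{Proof of (iii)}

Write $r=|\lambda|$. Fix $u$ such that \eqref{regular} holds and $D(\lambda)\geq cr$ when $\lambda\to0$ with $\lambda/r\to u$. By \eqref{D1} and \eqref{D2}, this covers almost every $u$, and every $u$ if $S\supset S_0$. Put $\eta'=\max(\eta,r^2)$ and $L=\ln(r/\eta')$, so that $L\to\infty$ and $e^L\leq1/r$. By \eqref{small} and \eqref{bounds},
$$0\leq F_\eta-F_{\eta'}\leq F_0-F_{r^2}=O(1/r),\qquad F_r=O(1/r).$$
It remains to estimate $F_{\eta'}-F_r$, which is the contribution of $\{\eta'<|P_a(\lambda)|\leq r\}$.

We use as coordinates $y_1=\re P_a(\lambda)$, $y_2=-\im P_a(\lambda)/r$, and the orthogonal projection $z$ of $a$ on $H_u$. The affine map $a\mapsto(y_1,y_2,z)$ converges to the invertible map $a\mapsto(\delta(a),\mu(a)\cdot u,z)$. Hence $da=(1+o(1))\,dy_1\,dy_2\,m_u(dz)$, and the inverse map satisfies $a_\lambda(y_1,y_2,z)\to z$ when $(y_1,y_2)\to0$. Since $|P_a|^2=y_1^2+r^2y_2^2$, the substitution $(y_1,ry_2)=re^{-sL}(\cos\vartheta,\sin\vartheta)$ gives
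$$F_{\eta'}-F_r=(1+o(1))\frac Lr\int_{H_u}\int_0^1\int_0^{2\pi}\phi\big(a_\lambda(re^{-sL}\cos\vartheta,\ e^{-sL}\sin\vartheta,\ z)\big)\,d\vartheta\,ds\,m_u(dz).$$
The integrand is bounded and vanishes when $z$ is outside a fixed ball.

Fix a regular $z$, $s\in(0,1)$ and $\vartheta$ with $\cos\vartheta\neq0$. The argument $a$ of $\phi$ tends to $z$. Moreover $\delta(a)=y_1+O(r^2)$ and $|y_1|/r^2\geq e^{(1-s)L}|\cos\vartheta|\to\infty$, so $\delta(a)$ eventually has the sign of $\cos\vartheta$. If $z\notin\overline\Omega$, the integrand is eventually $0$, and $\phi_0(z)=0$. If $z\in\Gamma$, then by \eqref{half} and (A2) it tends to $\phi_0(z)\mathbf 1_{\{\varsigma\cos\vartheta>0\}}$. By dominated convergence, the triple integral tends to $\pi\int\phi_0\,dm_u=\beta(u)$. \qed

\section{Proof of Lemma \ref{lem2}}

We use the following fact. If $(E_t)$ is a semialgebraic family of subsets of $\Rset^p$, then
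\begin{equation}\label{tube}
\operatorname{vol}\{a:\ |a|\leq R,\ \operatorname{dist}(a,\partial E_t)\leq s\}\leq Cs\qquad\text{for all }t\text{ and all }s>0.
\end{equation}
Indeed, $\partial E_t$ lies in the zero set of a nonzero polynomial of bounded degree. For such a zero set, \cite{wongkew93} proves this bound with a constant depending only on the degree, $p$ and $R$. The sets used below are semialgebraic by the Tarski--Seidenberg theorem.

We may assume that $\eta$ is small. Since $\phi$ is bounded, it suffices to bound the volume of the set of $a\in\Omega$, $|a|\leq R$, such that $|P_a(\lambda)|\leq\eta$ for some $\lambda$. For such a pair, $|\ell\cdot a|\leq\eta$. Let $r_0$ be a small constant.

Suppose first that $\rho(\lambda)\geq r_0$, and put $a'=a-(\ell\cdot a)\ell/|\ell|^2$. Then $|a'-a|\leq C\eta$, and $Q_{a'}(\lambda)$ is real and equal to $1+O(\eta)$. The vector $a'/Q_{a'}(\lambda)$ is not in $\Omega$, so $\operatorname{dist}(a,\partial\Omega)\leq C\eta$. By \eqref{tube}, these $a$ fill a volume $O(\eta)$.

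Otherwise, by the symmetries of Remark \ref{seasonal}, we may assume that $r=|\lambda|<r_0$. Then $|\delta(a)|\leq\eta+Cr^2$. The case $r^2\leq\eta$ contributes a volume $O(\eta)$, so let $r^2>\eta$. Write $\ell=\bar\ell\,\mathbf 1_S+\ell'$ with $\sum_k\ell'_k=0$. From $\ell\cdot a=\bar\ell(1-\delta(a))+\ell'\cdot a$ we get $|\bar\ell|\leq C(r^2+|\ell'|)$. Since $|\ell|\geq cr$, this gives $|\ell'|\geq cr$ if $r_0$ is small enough.

Put $a'=a-(\ell\cdot a)\ell'/|\ell'|^2$. Then $\delta(a')=\delta(a)$, $|a'-a|\leq C\eta/r$, the number $Q_{a'}(\lambda)$ is real, and
$$Q_{a'}(\lambda)-\re Q_a(\lambda)=\sum_k(a'_k-a_k)(\cos k\cdot\lambda-1)=O(\eta r).$$
Hence $Q_{a'}(\lambda)=1+O(\eta)$. For a suitable constant $C_1$, $a'$ is therefore outside
$$\Omega_\eta=\{a:\ ta\in\Omega\text{ whenever }|t-1|\leq C_1\eta\}.$$
If $a\notin\Omega_\eta$, then $\operatorname{dist}(a,\partial\Omega)\leq C\eta$, as before. If $a\in\Omega_\eta$, then within the hyperplane $\{\delta=\delta(a)\}$ the point $a$ is at distance at most $C\eta/r$ from the boundary of the slice of $\Omega_\eta$. These slices form a semialgebraic family, and $|\delta(a)|\leq Cr^2$. By \eqref{tube} and Fubini's theorem, the vectors $a$ arising from $r\in[2^{-j-1},2^{-j}]$ fill a volume at most $C4^{-j}\cdot2^j\eta$. The sum over $j\geq0$ is $O(\eta)$. \qed

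\section{Proof of Theorem \ref{th2}}

The two expressions in \eqref{V} agree by \eqref{coarea} and Plancherel's formula in $\mu^\perp$. Define on $\Tset^d$ the measure
$$\nu_n(d\lambda)=n^{-d}\Big|\sum_xh(x/n)e^{\ii x\cdot\lambda}\Big|^2d\lambda .$$
Its density is at most $Cn^d$, and by Parseval's formula its mass tends to $\int|\hat h|^2$. In the variable $\xi=n\lambda$, its density converges pointwise to $|\hat h(\xi)|^2$, hence in $L^1(\Rset^d)$ by Scheff\'e's lemma.

\emph{Step 1: the truncated mean.} Assume $N/n\to\infty$. Fix $K\geq1$, put $\eta=1/(KN)$, with $\eta=0$ if $N=\infty$, and let $G_n=F_\eta/(nL_n)$. We claim that, for large $n$,
\begin{equation}\label{ui}
\int G_n^{3/2}\,d\nu_n\leq C .
\end{equation}
If $N\leq n^2$, then $1/\eta=Kne^{L_n}$. So $\ln(1+\rho/\eta)\leq CL_n+n\rho$, and \eqref{bounds} gives $G_n\leq C+C/(n\rho)$. If $N>n^2$, put $\eta_1=n^{-d/\kappa}$. Then \eqref{bounds} gives $G_n\leq C/(n\rho)+(F_0-F_{\eta_1})$ and $\int(F_0-F_{\eta_1})^{3/2}d\nu_n\leq Cn^{d-3d/2}$. In both cases \eqref{ui} follows, because $d\geq2$ implies
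$$\int(n\rho)^{-3/2}d\nu_n\leq\nu_n(\Tset^d)+Cn^d\int_{\rho\leq1/n}(n\rho)^{-3/2}d\lambda\leq C.$$
For $\lambda=\xi/n$, the logarithm in \eqref{asym} is $L_n+O(1)$. Hence $G_n(\xi/n)\to\beta(\xi/|\xi|)/|\xi|$ for almost all $\xi$. Together with the uniform integrability given by \eqref{ui}, this yields
\begin{equation}\label{mean}
\int G_n\,d\nu_n\longrightarrow I=\int|\hat h(\xi)|^2\,\frac{\beta(\xi/|\xi|)}{|\xi|}\,d\xi<\infty .
\end{equation}
Note that $V(h)=\sigma^2(2\pi)^{-d}I$. Taking $N=\infty$ proves (iii), since the variance does not depend on $N$. It also proves (i) for the Gaussian field $Z^{(\infty)}$. From now on, $N$ is finite.

\emph{Step 2: the conditional variance.} Let $v(a)=(nL_n)^{-1}\int|P_a|^{-2}d\nu_n$. We show that, in probability,
\begin{equation}\label{lln}
\frac1N\sum_{i=1}^Nv(a^{(i)})\to I,\qquad\frac1N\max_{i\leq N}v(a^{(i)})\to0 .
\end{equation}
Define $v_1(a)$ like $v(a)$, with the integral restricted to $\{|P_a|>\eta\}$. By Lemma \ref{lem2}, $v(a^{(i)})=v_1(a^{(i)})$ for all $i\leq N$, outside an event of probability at most $C/K$, where $C$ does not depend on $K$. By \eqref{mean}, $Ev_1\to I$.

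For $M\geq1$, let $\chi_M:\Rset^d\to[0,1]$ be continuous, equal to $0$ for $|\mu|\leq1/M$ and to $1$ for $|\mu|\geq2/M$. Put
$$v_2(a)=\frac{\chi_M(\mu(a))}{nL_n}\int_{|\lambda|\leq M/n}|P_a|^{-2}\,\mathbf 1_{\{|P_a|>\eta\}}\,d\nu_n\ \leq\ v_1(a).$$
Step 1 applies with $\chi_M(\mu)\phi$ in place of $\phi$, since the normalization of $\phi$ plays no role. So $Ev_2$ has a limit $I_M$, and $I_M\to I$ as $M\to\infty$ by dominated convergence.

If $|a|\leq R$, $|\mu(a)|\geq1/M$ and $n$ is large, the derivative of $\im P_a$ in the direction of $\mu(a)$ has modulus at least $1/(2M)$ on the ball $\{|\lambda|\leq M/n\}$. The integrand in $v_2$ is at most $2/(\eta^2+(\im P_a)^2)$. Integrating first in that direction, we get
$$v_2(a)\leq\frac{C_M}{nL_n}\cdot n^d\cdot\frac{n^{1-d}}\eta=\frac{C_MKN}{L_n}=o(N).$$
Consequently $N^{-1}\max_iv_2(a^{(i)})\to0$, and the variance of $N^{-1}\sum_iv_2(a^{(i)})$ is at most $C_MK\,Ev_2/L_n\to0$. The nonnegative variable $N^{-1}\sum_i(v_1-v_2)(a^{(i)})$ has a mean which tends to $I-I_M$. Taking $M$ and $K$ large proves \eqref{lln}.

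\emph{Step 3: conclusion.} Given the coefficients, the normalized sum in (i) has the form $\sum_{i,y}w_{i,y}\epsilon_y^{(i)}$, where $\sum_yw_{i,y}^2=(2\pi)^{-d}v(a^{(i)})/N$. By \eqref{lln}, its conditional variance tends to $V(h)$ and $\max_{i,y}|w_{i,y}|\to0$, in probability. Since the noise variables are i.i.d., Lindeberg's theorem applies conditionally, along subsequences where these convergences are almost sure. This proves (i).

For (ii), take again $\eta=1/(KN)$. By \eqref{bounds}, $F_\eta\leq CKN$. The event where $\min_\lambda|P_{a^{(i)}}|>\eta$ for all $i\leq N$ has probability at least $1-C/K$. The second moment of $T_{n,N}(h)$ on this event is at most $Cn^d\int F_\eta\,d\nu_n\leq CKNn^d=o(n^{d+1})$. As $K$ is arbitrary, (ii) follows. \qed

\section{Proof of Theorem \ref{th3}}

For $p\in H$, let $A_j=p_{e_j}+p_{-e_j}$ and $z=(A_1,\dots,A_d,(p_k)_{k\notin S_0})$. The entries of $z$ sum to $1$, and $(\mu,z)$ is a system of affine coordinates on $H$. We normalize $dz$ so that $m(dp)=d\mu\,dz$. Extending $\bar\phi$ by $0$ outside $\Delta$, we have $g(\mu)=\int\bar\phi(\mu,z)\,dz$. Since $d\geq2$, for each fixed $\mu$ and almost all $z$ no coordinate of $p$ vanishes. Hence $g$ is continuous, by dominated convergence.

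Write $a\in\Delta\setminus H$, $a\neq0$, as $a=p/(1+\theta)$ with $p\in\Delta\cap H$ and $\theta>0$. Then $P_a=(\theta+P_p)/(1+\theta)$ and $da=(1+\theta)^{-|S|-1}d\theta\,m(dp)$. Moreover
$$|\theta+P_p|^{-2}=\int_0^\infty\!\!\int_0^\infty e^{-(s+t)\theta}\,e^{-sP_p-t\overline{P_p}}\,ds\,dt .$$
The last factor is the characteristic function of $Y=\sum_kk(U_k-U'_k)$, where the $U_k$ and $U_k'$ are independent Poisson variables with means $sp_k$ and $tp_k$. With $T=s+t$ and $\tau=s-t$, $Y$ has mean $\tau\mu(p)$ and covariance form $Tq_p$. Fourier inversion gives
\begin{equation}\label{cov}
EZ_0Z_x=\frac{\sigma^2}2\int_\Rset\int_{|\tau|}^\infty\Psi(\tau,T)\,\frac{dT}T\,d\tau,\qquad
\Psi(\tau,T)=\int_{\Delta\cap H}\Phi_T(p)\,\Prob_p(Y=x)\,m(dp),
\end{equation}
where
$$\Phi_T(p)=T\int_0^\infty e^{-T\theta}(1+\theta)^{1-|S|}\,\bar\phi\Big(\frac p{1+\theta}\Big)d\theta .$$
Since $|S|\geq4$, $\Phi_T\leq C\min(1,T)$. Also $\Phi_T\to\bar\phi$ uniformly on $\Delta\cap H$ as $T\to\infty$. By Markov's inequality, the range $T\leq1$ contributes $O(|x|^{-d})$ to \eqref{cov}.

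For $T\geq1$ we have, with $w(z)=\prod_jA_j^{-1/2}$,
\begin{equation}\label{local}
\Prob_p(Y=x)\leq C\,w(z)\,T^{-d/2}\Big(1+\frac{|x-\tau\mu|}{\sqrt T}\Big)^{-d-1}.
\end{equation}
To see this, write $Y$ as a sum of two i.i.d. halves. The characteristic function of a half has modulus at most $\exp(-\frac T2\sum_jA_j(1-\cos\lambda_j))$, so its point probabilities are at most $Cw(z)T^{-d/2}$. Its cumulants are $O(T)$, so its centered moment of order $2d+2$ is $O(T^{d+1})$. If $Y=x$, one of the halves is at distance at least $|x-\tau\mu|/2$ from its mean. Conditioning on this half gives \eqref{local}.

The function $w$ is integrable over the simplex where $z$ lies, and $\mu$ is bounded. Integrating \eqref{local}, we get $\Psi\leq CT^{-d/2}$ and $\Psi\leq C|\tau|^{-d}$. If $|\tau|\leq c|x|$ with $c$ small, then $|x-\tau\mu|\geq|x|/2$, and we also get $\Psi\leq C|x|^{-d}$. Altogether,
\begin{equation}\label{Psi}
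\Psi(\tau,T)\leq C\big(|x|+|\tau|+\sqrt T\big)^{-d},\qquad T\geq1 .
\end{equation}

By compactness of the sphere and continuity of $g$, we may assume that $x/|x|\to e$. Put $\tau=|x|v$ and
$$\Lambda_x(v)=\frac{|x|^d}{\ln|x|}\int_{\max(1,|\tau|)}^\infty\Psi(\tau,T)\,\frac{dT}T .$$
By \eqref{Psi}, $\Lambda_x(v)\leq C(1+|v|)^{-d}\ln(2+|v|)$, which is integrable. Fix $v\neq0$. Again by \eqref{Psi}, the values of $T$ outside $[|x|,|x|^2]$ contribute $o(1)$ to $\Lambda_x(v)$.

Now let $T=|x|^\gamma$ with $\gamma\in(1,2)$ fixed. The substitution $\mu=(x-\sqrt T\xi)/\tau$ gives
$$|x|^d\,\Psi(\tau,T)=|v|^{-d}\iint\mathbf 1_\Delta(p)\,\Phi_T(p)\,T^{d/2}\,\Prob_p(Y=x)\,d\xi\,dz .$$
By \eqref{local}, the integrand is dominated by $Cw(z)(1+|\xi|)^{-d-1}$. For fixed $(\xi,z)$, $p$ tends to the point $p^*$ with coordinates $(e/v,z)$. For almost all $z$, either $p^*\notin\Delta$ or all coordinates of $p^*$ are positive. In the latter case, $T^{d/2}\Prob_p(Y=x)$ tends to the value at $\xi$ of the centered Gaussian density with covariance form $q_{p^*}$. This local limit theorem follows from Fourier inversion, the above bound on the characteristic function providing the domination. As the Gaussian density has integral $1$, we obtain $|x|^d\Psi\to|v|^{-d}g(e/v)$.

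Since $dT/T=\ln|x|\,d\gamma$ and $|x|^d\Psi$ is bounded, it follows that $\Lambda_x(v)\to|v|^{-d}g(e/v)$. A last use of dominated convergence in \eqref{cov} yields
$$\frac{|x|^{d-1}}{\ln|x|}\,EZ_0Z_x\longrightarrow\frac{\sigma^2}2\int_\Rset|v|^{-d}g(e/v)\,dv=\frac{\sigma^2}2\int_\Rset|t|^{d-2}g(te)\,dt,$$
which is the statement of the theorem. \qed

\end{document}
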